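\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof of Royen's Formulas for the Distribution of the Sample Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Royen (2008) expressed the distribution function of the sample variance from a continuous parent density of bounded variation on $[0,1]$ as a single integral of a Fourier series. A short proof of this theorem is given, based on an explicit primitive and one elementary inequality. No path of integration is deformed, and no results on special functions are quoted. A separate argument extends the theorem to all square integrable densities with the same sample sizes, and to densities in $\cL^r$, $1<r<2$, for sufficiently large samples. This extension contains Royen's theorem on unbounded densities.
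\end{abstract}

\section*{\large 1. \ Introduction}

Closed forms for the distribution of the sample variance from a bounded parent are known mainly for very small samples. Rietz (1931) treated three uniform observations. Osan, Chu and Yu (2026) and Osan (2026) treated three and four observations from any polynomial density. For an arbitrary sample size, an integral over a Fourier series was found by Royen (2007) for the uniform parent, and by Royen (2008) for every continuous density of bounded variation. The two papers of 2026 quote Royen's series and compare it with their closed forms. We know of no proof of his theorem other than the original one.

Throughout, $X,X_1,\ldots,X_n$, $n\ge2$, are i.i.d.\ with a density $f$ on $[0,1]$, and
\[
Q=\sum_{j=1}^n (X_j-\overline X)^2 .
\]
The maximum $q$ of $Q$ on the unit cube is $n/4$ for even $n$ and $(n^2-1)/(4n)$ for odd $n$. We put $t_k=k\pi/q$ and, for $t>0$, $z\in\bC$, $u\in\bR$,
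\begin{equation}\label{eq:psi}
\begin{split}
&w=\sqrt{-it}=e^{-i\pi/4}\sqrt t,\qquad \psi(t,z)=\cE\exp\big(-(z+wX)^2\big),\\
&\psi^*(t,u)=\psi(t,uw)=\cE\exp\big(it(X+u)^2\big).
\end{split}
\end{equation}

Royen writes the characteristic function $\widehat f_Q(t)=\cE e^{itQ}$ as an integral of $\psi^n$ over the real axis. He moves the path to a broken line, and then by a limiting process to the line $w\bR$. His lemma 1 provides three pointwise bounds for $\psi$, derived from properties of the complex error function and of the Fresnel integrals. It also provides an estimate for the remainder of the second deformation, which takes two further bounds on separate ranges.

Our starting point is Steiner's identity $\sum_j(z+wX_j)^2=w^2Q+n(z+w\overline X)^2$. By independence it gives
\begin{equation}\label{eq:steiner}
\psi(t,z)^n=\cE\Big(e^{itQ}\exp\big(-n(z+w\overline X)^2\big)\Big).
\end{equation}
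The same completion of the square lies behind Royen's formula on the real axis. Here it is used to write down a \emph{primitive} of $\psi^n$. The integral along either path can then be read off at the two ends, so both deformations and the remainder estimate drop out. Moreover, the inequality which gives the values at the ends also gives a single majorant for $\psi$ on both paths. From Royen's proof we keep the two paths, the cosine expansion, and a partial integration against $f$, which is also the usual last step in van der Corput's lemma.

Section 2 contains the complete proof. Section 3 is not needed for it. There all regularity assumptions on $f$ are replaced by an integrability condition.

Expectation is written $\cE$, and $F_Q$, $f_Q$ are the distribution function and the density of $Q$. Functions on $[0,1]$ are extended by zero to $\bR$.

\section*{\large 2. \ The distribution of $Q$ for parent densities of bounded variation}

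\begin{theorem}[Royen (2008), theorem 1]
Let $f$ be of bounded variation. For all $n\ge2$ and $0\le x\le q$,
\begin{equation}\label{eq:line}
F_Q(x)=\frac{2\sqrt n}{\pi^{3/2}}\int_{-\infty}^\infty\sum_{k=1}^\infty
\im\Big(\sqrt{-it_k}\,\psi^*(t_k,u)^n\Big)\,c_k(x)\,du
\end{equation}
and
\begin{equation}\label{eq:broken}
\begin{split}
F_Q(x)={}&\frac{2\sqrt n}{\pi^{3/2}}\int_0^1\sum_{k=1}^\infty
\im\Big(\sqrt{-it_k}\,\psi^*(t_k,-u)^n\Big)\,c_k(x)\,du\\
&+\frac{2\sqrt n}{\pi^{3/2}}\int_0^\infty\sum_{k=1}^\infty
\im\Big(\psi(t_k,y)^n+\psi\big(t_k,-y-\sqrt{-it_k}\big)^n\Big)\,c_k(x)\,dy,
\end{split}
\end{equation}
where $c_k(x)=(1-\cos t_kx)/k$. For $n\ge3$ the density $f_Q$ is square integrable. For $n\ge4$ it results from either formula by termwise differentiation under the integral.
\end{theorem}

\paragraph{\sc Remarks :} Royen assumes in addition that $f$ is continuous. This will not be used.

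The two formulas are proved together. Take $\omega=e^{-i\pi/4}$ for \eqref{eq:line} and $\omega=1$ for \eqref{eq:broken}. Let the path $\gamma_t$ consist of an incoming ray, a segment and an outgoing ray:
\[
-w-y\omega\quad(\infty>y>0),\qquad uw\quad(-1\le u\le0),\qquad y\omega\quad(0<y<\infty).
\]
On the segment we set $y=0$. For the two values of $\omega$ the integral $\int_{\gamma_t}\psi^n\,dz$ is, respectively,
\begin{equation}\label{eq:param}
\begin{split}
&w\int_{-\infty}^\infty\psi^*(t,u)^n\,du,\\
&w\int_0^1\psi^*(t,-u)^n\,du+\int_0^\infty\big(\psi(t,y)^n+\psi(t,-y-w)^n\big)\,dy .
\end{split}
\end{equation}

\begin{lemma}
Let $t>0$. For every density $f$ on $[0,1]$ we have, as an improper integral,
\begin{equation}\label{eq:cf}
\widehat f_Q(t)=\sqrt{n/\pi}\int_{\gamma_t}\psi(t,z)^n\,dz .
\end{equation}
If $f$ has finite total variation $V$ on $\bR$, then
\begin{equation}\label{eq:major}
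|\psi(t,z)|\le\frac{4V}{\sqrt t\,(1+y)},\qquad z\in\gamma_t .
\end{equation}
\end{lemma}

\paragraph{\sc Proof :} Consider the entire function
\[
G(\zeta)=\int_0^\infty e^{-(\zeta+v)^2}\,dv .
\]
Differentiation under the integral gives $G'(\zeta)=-e^{-\zeta^2}$. Hence $G(\zeta)+G(-\zeta)$ is constant, equal to $2G(0)=\sqrt\pi$. In the convex cone $S=\{|\im\zeta|\le\re\zeta\}$ we have $\re(\zeta^2)\ge0$ and $2\re\zeta\ge|\zeta|$. Together with $v^2\ge v-\frac14$ this yields
\[
|G(\zeta)|\le\int_0^\infty e^{1/4-(1+|\zeta|)v}\,dv\le\frac2{1+|\zeta|},\qquad\zeta\in S .
\]

Let $z\in\gamma_t$ and $0\le x\le1$. On the outgoing ray $z+wx=y\omega+wx$, and on the incoming ray $-(z+wx)=y\omega+w(1-x)$. These points lie in $S$ and have modulus at least $y$, because $\omega$ and $w$ lie in $S$ and form an angle of at most $\pi/4$. On the segment $z+wx\in w\bR\subset S\cup(-S)$. So, with $\kappa=\sqrt\pi$ on the incoming ray and $\kappa=0$ elsewhere, and since $2+\sqrt\pi<4$,
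\begin{equation}\label{eq:key}
\big|G\big(a(z+wx)\big)-\kappa\big|\le\frac4{1+y}\qquad\mbox{for all }a\ge1 .
\end{equation}

Both assertions follow from this inequality. By \eqref{eq:steiner},
\[
-n^{-1/2}\,\cE\Big(e^{itQ}\,G\big(\sqrt n\,(z+w\overline X)\big)\Big)
\]
is a primitive of $\psi(t,z)^n$. By \eqref{eq:key} it tends to $-\sqrt{\pi/n}\,\widehat f_Q(t)$ at the beginning of $\gamma_t$ and to $0$ at the end. This is \eqref{eq:cf}.

The Stieltjes measure $df$ is carried by $[0,1]$ and has total mass $0$ and total variation $V$. Partial integration therefore gives
\[
w\,\psi(t,z)=\int_{[0,1]}\big(G(z+wx)-\kappa\big)\,df(x),
\]
and \eqref{eq:key} implies \eqref{eq:major}. \hfill$\Box$

\paragraph{\sc Proof of theorem 1 :} Put $I_n(t)=\int_{\gamma_t}|\psi(t,z)|^n\,|dz|$. The segment has length $\sqrt t$, so \eqref{eq:major} gives
\[
I_n(t_k)\le(4V)^n\,t_k^{-n/2}\big(\sqrt{t_k}+2\big)=O\big(k^{-(n-1)/2}\big).
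\]
Thus the conditions
\[
\mbox{(A)}\ \sum_k I_n(t_k)/k<\infty,\qquad
\mbox{(B)}\ \sum_k I_n(t_k)^2<\infty,\qquad
\mbox{(C)}\ \sum_k I_n(t_k)<\infty
\]
hold for $n\ge2$, $n\ge3$ and $n\ge4$ respectively. Nothing else about the density $f$ is used below. Note that (C) implies (B), and (B) implies (A). By \eqref{eq:cf} the numbers $b_k=\im\widehat f_Q(t_k)$ satisfy $|b_k|\le\sqrt{n/\pi}\,I_n(t_k)$.

The level sets of $Q$ are Lebesgue null sets in $\bR^n$. Hence $F_Q$ is continuous and $F_Q(0)=0$. Its cosine coefficients on $[0,q]$ are
\[
\frac2q\int_0^qF_Q(x)\cos t_kx\,dx=\frac2q\,\cE\int_Q^q\cos t_kx\,dx=-\frac{2b_k}{\pi k},\qquad k\ge1 .
\]
Under (A) they are absolutely summable, so the cosine series converges uniformly to $F_Q$. Subtracting its value at $0$ we get
\begin{equation}\label{eq:series}
F_Q(x)=\frac2\pi\sum_{k=1}^\infty b_k\,c_k(x).
\end{equation}
Insert \eqref{eq:cf} and \eqref{eq:param}. By (A) and Fubini's theorem the sum may be taken under the integral, which gives \eqref{eq:line} and \eqref{eq:broken}.

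Under (B) the series $(2/q)\sum b_k\sin t_kx$ converges in $\cL^2(0,q)$. Its integral from $0$ to $x$ is \eqref{eq:series}, so its sum is $f_Q$.

Finally, $|c_k'(x)|\le\pi/q$. Under (C) the termwise differentiated series in \eqref{eq:line} and \eqref{eq:broken} are therefore dominated by series which are free of $x$ and have integrable sums. By dominated convergence $F_Q$ is continuously differentiable on $[0,q]$, and the derivative may be taken termwise under the integral. \hfill$\Box$

\section*{\large 3. \ The distribution of $Q$ for parent densities in $\cL^r$}

Conditions (A), (B) and (C) involve only integrals of $|\psi|^n$. They can also be verified by orthogonality, and then $f$ may be unbounded and need not have any smoothness.

\begin{theorem}
Let $f\in\cL^r(0,1)$, $1<r\le2$, and $m=r/(r-1)$.
\begin{enumerate}
\item[(i)] Formula \eqref{eq:line} holds for $n\ge m$, and formula \eqref{eq:broken} holds for $n>m/2$.
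\item[(ii)] The density $f_Q$ is square integrable for $n>m$.
\item[(iii)] For $n\ge2m$ it is continuous on $[0,q]$ and results from either formula by termwise differentiation under the integral.
\end{enumerate}
The series under the integrals converge absolutely for almost all $u$ and $y$.
\end{theorem}

\paragraph{\sc Remarks :} For $r=m=2$ the conditions are $n\ge2$, $n\ge3$ and $n\ge4$. So theorem 1 holds for every square integrable density.

Theorem 4 in Royen (2008) concerns densities which differ from a continuous function of bounded variation by a finite linear combination of powers $x^{\alpha-1}$ and $(1-x)^{\alpha-1}$, $0<\alpha<1$. Let $p$ be the least of these $\alpha$. That theorem asserts \eqref{eq:broken}, square integrability, and differentiation under the integral in \eqref{eq:broken}, when $\min(np,n-1)$ exceeds $1/2$, $1$ and $2$ respectively. For such a density every $m\ge2$ with $m>1/p$ is admissible in theorem 2. The three assertions follow by taking $m$ slightly below $2n$, slightly below $n$, and equal to $n/2$. The parabolic cylinder and confluent hypergeometric functions of the original proof are not needed.

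At the end of the same paper it is left open which sample sizes make $f_Q$ square integrable when only the integrability exponent of $f$ is known. Part (ii) and the example below answer this, except for the borderline case $n=m$.

\medskip
For a complex function $h\in\cL^1(0,1)$ put
\[
T_th(z)=\int_0^1e^{-(z+wx)^2}h(x)\,dx,
\]
so that $\psi(t,z)=T_tf(z)$. On $\gamma_t$ we have $z+wx\in S\cup(-S)$, and hence $|T_th|\le\|h\|_1$.

\begin{lemma}
For $h\in\cL^2(0,1)$ and both values of $\omega$,
\begin{align}
\int_{\gamma_t}|T_th|^2\,|dz|&\le8\,t^{-1/2}\|h\|_2^2,\label{eq:two}\\
\sum_{k=1}^\infty\int_{\gamma_{t_k}}|T_{t_k}h|^4\,|dz|&\le C\,\|h\|_2^4,\label{eq:four}
\end{align}
where $C$ depends only on $q$.
\end{lemma}

Inequality \eqref{eq:four} is of Strichartz type. It is proved by the squaring device of Fourier restriction theory, see Fefferman (1970) and Zygmund (1974). The auxiliary inequality \eqref{eq:pitt} is, after a substitution, a case of the inequality of Pitt (1937); a proof is included.

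\paragraph{\sc Proof :} On the line $z=uw$ we have $|T_th|=|\int e^{2itux}e^{itx^2}h(x)\,dx|$. By Plancherel's theorem the integral of $|T_th|^2\,|dz|$ over this whole line equals $\pi t^{-1/2}\|h\|_2^2$. It remains to treat the two rays for $\omega=1$. On the outgoing ray
\begin{equation}\label{eq:ray}
|T_th|\le e^{-y^2}\int_0^1e^{-\sqrt{2t}\,xy}\,|h(x)|\,dx,
\end{equation}
and on the incoming ray the same holds with $h(1-x)$. Square and integrate over $y$. By Hilbert's inequality
\[
\int_0^\infty\!\!\int_0^\infty\frac{|h(x)h(x')|}{x+x'}\,dx\,dx'\le\pi\|h\|_2^2
\]
(Hardy, Littlewood and P\'olya (1952), theorem 316), each ray contributes at most $\pi(2t)^{-1/2}\|h\|_2^2$. Since $(1+\sqrt2)\pi<8$, this proves \eqref{eq:two}.

In the double integral for $(T_th)^2$ substitute $x=\xi+v$, $x'=\xi-v$. Steiner's identity for two points gives
\[
(T_th(z))^2=T_{2t}g_t(\sqrt2\,z),\qquad g_t(\xi)=4\int_0^{1/2}e^{2itv^2}h(\xi+v)h(\xi-v)\,dv .
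\]
As $\sqrt2\,\gamma_t=\gamma_{2t}$, it follows from \eqref{eq:two} that $\int_{\gamma_t}|T_th|^4|dz|\le4t^{-1/2}\|g_t\|_2^2$. So it is enough to show, for $\phi\in\cL^2(0,1/2)$, that
\begin{equation}\label{eq:pitt}
\sum_{k=1}^\infty k^{-1/2}|a_k|^2\le(32+4q)\|\phi\|_2^2,\qquad a_k=\int_0^{1/2}e^{2it_kv^2}\phi(v)\,dv .
\end{equation}
Indeed, we then take $\phi(v)=4h(\xi+v)h(\xi-v)$ and integrate over $\xi$, using $\int\|\phi\|_2^2\,d\xi=4\|h\|_2^4$.

Let $\delta=2^{-j}$, $j\ge1$, and write $a_k=a_k'+a_k''$ for the parts with $v<\delta$ and $v>\delta$. Then
\[
|a_k'|^2\le2\sqrt\delta\int_0^\delta\sqrt v\,|\phi|^2\,dv,\qquad
\sum_k|a_k''|^2\le\frac q2\int_\delta^{1/2}|\phi|^2\,\frac{dv}v .
\]
The first is the Cauchy--Schwarz inequality. The second is Bessel's inequality for the functions $e^{it_k\rho}$ on $(0,2q)$, where $\rho=2v^2\le1/2<2q$. There are fewer than $\delta^{-2}$ indices with $4^{j-1}\le k<4^j$, and they satisfy $k^{-1/2}\le2\delta$. Their contribution to the sum in \eqref{eq:pitt} is thus at most
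\[
8\int_0^\delta\sqrt{v/\delta}\;|\phi|^2\,dv+2q\int_\delta^{1/2}(\delta/v)\,|\phi|^2\,dv .
\]
Now sum over $j$. For fixed $v$ the two weights form geometric series with sums at most $4$ and $2$, and \eqref{eq:pitt} follows. \hfill$\Box$

\paragraph{\sc Proof of theorem 2 :} We use the following case of the Riesz--Thorin theorem (Folland (1999), theorem 6.27). If a linear map $T$ into the functions on a $\sigma$--finite measure space satisfies $\|Th\|_\infty\le\|h\|_1$ and $\int|Th|^{2j}\le K\|h\|_2^{2j}$, where $j\ge1$, then $\int|Th|^{jm}\le K\|h\|_r^{jm}$. Apply this with $j=1$ on $\gamma_t$, and with $j=2$ on the disjoint union of the paths $\gamma_{t_k}$. Writing $I_a(t)=\int_{\gamma_t}|\psi|^a|dz|$ for real $a>0$, we obtain from lemma 2
\[
I_m(t_k)=O(k^{-1/2}),\qquad\sum_kI_{2m}(t_k)<\infty .
\]
Since $|\psi|\le1$ on $\gamma_t$, $I_a$ decreases in $a$. This gives (A) for $n\ge m$ and (C) for $n\ge2m$.

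If $n>m$, choose $0<\theta<1/2$ with $(1+\theta)m\le n$. H\"older's inequality gives $I_n\le I_m^{1-\theta}I_{2m}^\theta$. By the weighted inequality of the arithmetic and geometric means,
\[
I_n(t_k)^2=O\big(k^{\theta-1}I_{2m}(t_k)^{2\theta}\big)=O\big(k^{-(1-\theta)/(1-2\theta)}+I_{2m}(t_k)\big).
\]
This is summable, so (B) holds.

Finally let $\omega=1$ and $m/2<n<m$. By H\"older's inequality the segment contributes at most $(\sqrt t)^{1-n/m}I_m(t)^{n/m}=O(t^{1/2-n/m})$ to $I_n(t)$. On the rays $|\psi|^n\le e^{-y^2}|\psi|$ by \eqref{eq:ray}. Again by H\"older's inequality they contribute $O(I_m(t)^{1/m})=O(t^{-1/(2m)})$. Both exponents are negative, so (A) holds.

The assertions now follow from (A), (B) and (C) as in the proof of theorem~1. \hfill$\Box$

\medskip
The thresholds in (ii) and (iii) can be tested on Royen's example $f(x)=px^{p-1}$, which lies in $\cL^r$ for $p>1/m$. From $Q\le\sum X_j^2$ we get
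\[
F_Q(x)\ge P\big\{\max_jX_j\le\sqrt{x/n}\,\big\}=(x/n)^{np/2},\qquad0\le x\le q .
\]
If $n<m$, take $p=1/n$. Then $f_Q\notin\cL^2$, because a square integrable density would give $F_Q(x)=o(\sqrt x)$ as $x\to0$. If $n<2m$, take $1/m<p<2/n$. Then $F_Q(x)/x\to\infty$, and $f_Q$ is unbounded.

\section*{\large References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{1ex}

Fefferman, C. (1970) Inequalities for strongly singular convolution operators, \textit{Acta Mathematica} \textbf{124}, 9--36.

Folland, G.B. (1999) \textit{Real Analysis}, 2nd ed., John Wiley \& Sons, New York.

Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1952) \textit{Inequalities}, 2nd ed., Cambridge University Press, Cambridge.

Osan, R. (2026) Closed forms all the way up: the sample variance of four observations, arXiv:2610.15174.

Osan, R., Chu, K.T. and Yu, R. (2026) Closed forms and open obstructions: the sample variance of three observations, arXiv:2609.25333.

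Pitt, H.R. (1937) Theorems on Fourier series and power series, \textit{Duke Mathematical Journal} \textbf{3}, 747--755.

Rietz, H.L. (1931) Note on the distribution of the standard deviation of sets of three variates drawn at random from a rectangular distribution, \textit{Biometrika} \textbf{23}, 424--426.

Royen, T. (2007) On the Laplace transform of some quadratic forms and the exact distribution of the sample variance from a gamma or uniform parent distribution, arXiv:0710.5749.

Royen, T. (2008) The exact distribution of the sample variance from bounded continuous random variables, arXiv:0810.1572.

Zygmund, A. (1974) On Fourier coefficients and transforms of functions of two variables, \textit{Studia Mathematica} \textbf{50}, 189--201.

\endgroup
\end{document}
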